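# Two Hops Suffice: A Sharp Local-to-Global Theorem for α-Reachable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indices for nearest neighbor search, such as DiskANN, have worst-case guarantees when they are $\alpha$-reachable. This is a condition on all pairs of points, whereas practical indices are built, tuned and repaired by local pruning steps. We show that a local condition is enough. In any metric space, suppose a graph is strongly connected and that greedy search from each vertex finds every neighbor of a neighbor, gaining a factor $\alpha\ge 2+2\sqrt2$ in its first step. Then the graph is $\beta$-reachable for $\beta=\frac12\big(\alpha+\sqrt{\alpha^2-4\alpha-4}\big)$. Both the formula and the threshold are exact: below $2+2\sqrt2$, greedy search can get stuck. We also determine the exact answer for $k$ hops, for every $k$. As a consequence, a simple local pruning routine turns any strongly connected graph into a sparse reachable one, under any schedule, with near-linear work in doubling metrics.

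## 1 Introduction

Graph-based indices such as DiskANN [12] are a standard tool for approximate nearest neighbor search. Their worst-case theory rests on $\alpha$-reachability [11, 8]: every vertex must have, for every target, an out-neighbor that is $\alpha$ times closer to that target. Known constructions obtain this property globally, by examining all pairs or by building a structure such as a hierarchy of nets. Many practical methods instead start from whatever graph is available and improve it by pruning short candidate lists [6, 15].

Zhang, Padaki, Liang, Ives and Waingarten [17] analyzed one such local step. Their routine RP-Tuning prunes each adjacency list of a reachable graph, and they bounded the reachability that survives. Their bound requires the input to be reachable already, and it weakens with each application. This leaves open whether local pruning can *create* reachability, for example in a heuristically built index, a union of two indices, or a graph whose vectors have been re-embedded.

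We show that it can, and we determine exactly when. If a graph is strongly connected and search works for pairs at most $k$ hops apart, then search works for all pairs, provided $\alpha$ is at least an explicit threshold $A_k$. For two hops, $A_2=2+2\sqrt2$. The resulting reachability is a fixed point of the pruning formula of [17], and it does not depend on the size or dimension of the dataset. We give a matching construction for every $k$ and $\alpha$. The transition is abrupt: two hops guarantee reachability $1+\sqrt2$ at the threshold and no progress at all below it.

The theorem yields RP-Refine, a routine that offers each vertex the neighbors of its neighbors and forwards every pruned candidate to the neighbor that pruned it. The same routine builds, repairs, merges and retunes an index. To our knowledge, this is the first worst-case search guarantee for a neighbor-of-neighbor construction.

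## 2 Preliminaries

Let $P$ be a set of $n$ points with metric $D$, doubling dimension $\lambda$, and aspect ratio at most $\Delta$, where $\Delta\ge2$. Graphs on $P$ and paths in them are directed, and $N_{out}(p)$ is the set of out-neighbors of $p$. *Greedy search* moves to the out-neighbor closest to the query for as long as this strictly reduces the distance.

**Definition 2.1 (Reachability and routes).** Let $\alpha>1$. A point $w\ne p$ is *$\alpha$-reachable* from $p$ if some $x\in N_{out}(p)$ has $\alpha D(x,w)\le D(p,w)$. A graph is $\alpha$-reachable if this holds for all $p\neq w$. An *$\alpha$-route* from $p$ to $w$ is a path $p=x_0,\dots,x_t=w$ with $\alpha D(x_{i+1},w)\le D(x_i,w)$ for all $i<t$.

Since $P$ is finite, a graph is $\alpha$-reachable if and only if every pair has an $\alpha$-route.

### 2.1 Pruning Review

RobustPrune [12] with parameter $\alpha$ scans the candidates of a vertex $p$ in order of distance from $p$. It discards a candidate $w$ if an already kept $x$ has $\alpha D(x,w)\le D(p,w)$, and we then say that $x$ *prunes* $w$. The *unsorted* variant scans in an arbitrary order. We never cap the degree.

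**Theorem 2.2 (Indyk and Xu [11]).** For every $\alpha>1$, $P$ has an $\alpha$-reachable graph of maximum out-degree $O((4\alpha)^\lambda\log\Delta)$. On any $\alpha$-reachable graph and for any $\xi>0$, greedy search from any vertex reaches an $\big(\frac{\alpha+1}{\alpha-1}+\xi\big)$-approximate nearest neighbor of any query in $O\big(\log_\alpha\frac{\Delta}{(\alpha-1)\xi}\big)$ steps.

RP-Tuning applies RobustPrune to every adjacency list. We use its guarantee in the form derived in [17, Section 3.1].

**Lemma 2.3 (Zhang et al. [17]).** Let $\alpha_1\ge\alpha_2>1$. Pruning every list of an $\alpha_1$-reachable graph with parameter $\alpha_2$, in any order, leaves reachability at least $\alpha_1\alpha_2/(\alpha_1+\alpha_2+1)$.

## 3 Local Reachability and Worst-Case Guarantees

In this section, we define the local condition, determine what it guarantees, and give a routine that enforces it. Throughout, $k\ge2$ is a fixed integer.

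**Definition 3.1 (Local reachability).** An *$\alpha$-detour* from $p$ to $w$ is a path $p=x_0,\dots,x_t=w$ with $\alpha D(x_i,w)\le D(p,w)$ for all $i\ge1$. A graph is *$k$-locally $\alpha$-reachable* if every pair $p\ne w$ joined by a path of at most $k$ edges from $p$ to $w$ has an $\alpha$-detour.

Every $\alpha$-route is an $\alpha$-detour. So is any successful greedy search whose first step gains a factor $\alpha$. With maximum out-degree $R$, the definition involves only $O(nR^k)$ pairs.

The answer is governed by the inequality

$$\alpha\ \ge\ \frac{\beta^k+1}{\beta^{k-1}-1}.\tag{1}$$

Let $A_k$ be the minimum of the right side over $\beta>1$. For $\alpha\ge A_k$, let $\beta_k(\alpha)$ be the largest $\beta>1$ satisfying (1). In particular,

$$A_2=2+2\sqrt2,\qquad \beta_2(\alpha)=\frac{\alpha+\sqrt{\alpha^2-4\alpha-4}}{2}.$$

Minimizing $\beta^k-\alpha\beta^{k-1}+\alpha+1$ over $\beta$ shows that $A_k^k/(A_k+1)=k^k/(k-1)^{k-1}$. Table 1 summarizes the resulting values.

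**Table 1.** Worst-case reachability of strongly connected, $k$-locally $\alpha$-reachable graphs.

| Hops | Threshold $A_k$ | $\alpha<A_k$ | $\alpha=A_k$ | $\alpha\to\infty$ |
|---|---|---|---|---|
| $2$ | $2+2\sqrt2\approx4.83$ | no guarantee | $1+\sqrt2$ | $\alpha-1-O(1/\alpha)$ |
| $3$ | $3$ | no guarantee | $2$ | $\alpha-\Theta(1/\alpha)$ |
| $k$ | $1+(1+o(1))\frac{\ln k}{k}$ | no guarantee | $(1-\frac1k)A_k$ | $\alpha-\Theta(\alpha^{2-k})$ |

For example, $\beta_2(5)=3$. A two-hop check at $\alpha=5$ therefore certifies a $(2+\xi)$-approximation for every query.

**Theorem 3.2 (Local-to-Global Reachability).** Let $\alpha\ge A_k$. In any metric space, every finite, strongly connected, $k$-locally $\alpha$-reachable graph is $\beta_k(\alpha)$-reachable.

**Theorem 3.3 (Tightness).** Let $\alpha>1$.

- If $\alpha\ge A_k$ and $\beta>\beta_k(\alpha)$, some finite metric space has a strongly connected, $k$-locally $\alpha$-reachable graph that is not $\beta$-reachable.
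- If $\alpha<A_k$, some finite metric space has a strongly connected, $k$-locally $\alpha$-reachable graph with vertices $p\neq z$ such that no out-neighbor of $p$ is closer to $z$ than $p$ is.

For $k=2$, both statements hold even if every two-hop pair is required to have an $\alpha$-route.

**RP-Refine.** The routine takes a strongly connected seed graph $G_0=(P,E_0)$ and a set $H\subseteq E_0$ of edges that must be kept. Choosing $H=E_0$ repairs $G_0$, and choosing $H=\emptyset$ also prunes it. A weakly connected seed can be used after adding its reverse edges.

```
Algorithm 1  Offer(p, w)
  while p ≠ w:
      if some x in N_out(p) has α·D(x,w) ≤ D(p,w):  p ← any such x
      else:  add the edge (p,w) to G and stop

Algorithm 2  RP-Refine(G0, H, α, k)
  G ← (P, H)
  call Offer(p,w) for every edge (p,w) of G0
  while G has an unprocessed simple path with at most k edges:
      pick any such path, say from p to w, and call Offer(p,w)
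```

Each vertex thus runs unsorted RobustPrune on its candidates in order of arrival. Using neighbors of neighbors as candidates comes from NN-Descent [6], and forwarding a pruned candidate comes from RNN-Descent [15].

**Theorem 3.4 (Refinement).** Let $\alpha\ge A_k$. In any metric space, every execution of RP-Refine returns a graph $G\supseteq H$ with the following properties.

1. $G$ is $\beta_k(\alpha)$-reachable.
2. Every vertex has out-degree at most its out-degree in any $(2\alpha+1)$-reachable graph containing $H$.
3. The execution uses $O\big((|E_0|+nR^k)\,R\log\Delta\big)$ distance evaluations, where $R$ is the maximum out-degree of $G$.

Take $k=2$, $\alpha=5$ and $H=\emptyset$, and let the seed be an arbitrary cycle through $P$. By Theorem 2.2, $R=2^{O(\lambda)}\log\Delta$. We obtain a $3$-reachable graph with $2^{O(\lambda)}n\log^4\Delta$ distance evaluations.

Inequality (1) has a natural reading in terms of [17]. If $G$ is $\beta$-reachable, then joining all pairs within $k$ hops gives a $\beta^k$-reachable graph. The formula of Lemma 2.3, with $\alpha_1=\beta^k$ and $\alpha_2=\alpha$, returns at least $\beta$ exactly when (1) holds. This explains why reachability $\beta_k(\alpha)$ can be *maintained*. Theorem 3.2 says that it already follows from connectivity and the local condition.

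We now prove the three theorems, leaving one construction to the appendix. Write $\epsilon=1/\alpha$. With $f=1/\beta$, inequality (1) is equivalent to

$$\epsilon+(1+\epsilon)f^k\le f.\tag{2}$$

### 3.1 Proof of Theorem 3.2

Let $\beta=\beta_k(\alpha)$ and $f=1/\beta$. Fix a target $z$ and write $h(v)=D(v,z)$. Call a vertex *good* if it has a $\beta$-route to $z$, and *bad* otherwise. The vertex $z$ is good, and we must show that all vertices are.

Suppose not. By strong connectivity, some edge goes from a bad vertex to a good one. Among all such edges, choose $(p,u)$ with $h(u)$ minimum. If $h(u)\le fh(p)$, then prepending this edge to the route of $u$ would make $p$ good. Hence

$$h(p)<h(u)/f.$$

Follow the $\beta$-route of $u$ for $k-1$ steps, stopping early if it reaches $z$. This leads to a good vertex $w$ with $h(w)\le f^{k-1}h(u)$. We have $w\ne p$, and $w$ is at most $k$ hops from $p$. So there is an $\alpha$-detour from $p$ to $w$. Every vertex $x$ after the first on this detour satisfies

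$$
\begin{aligned}
h(x)&\le h(w)+\epsilon D(p,w)\\
&\le(1+\epsilon)h(w)+\epsilon h(p)\\
&<\big((1+\epsilon)f^{k-1}+\epsilon/f\big)\,h(u)\ \le\ h(u),
\end{aligned}
$$

where the last step is (2). The detour starts at a bad vertex and ends at a good one, so it contains an edge from a bad vertex to a good vertex $x$. Since $h(x)<h(u)$, this contradicts the choice of $(p,u)$. ∎

### 3.2 Proof Overview of Theorem 3.3

The theorem follows from the next lemma, which is proved in full in Appendix A.

**Lemma 3.5.** Let $\alpha>1$. Suppose $\varphi\in(0,1]$ satisfies $f<\epsilon+(1+\epsilon)f^k$ for all $f\in[0,\varphi]$. Then some finite metric space has a strongly connected, $k$-locally $\alpha$-reachable graph with vertices $p\ne z$ such that
$$D(x,z)\ge\varphi D(p,z)\quad\text{for all }x\in N_{out}(p).$$
If $k=2$, the detours can be taken to be $\alpha$-routes.

*Proof of Theorem 3.3.* The inequality $f<\epsilon+(1+\epsilon)f^k$ holds at $f=0$ and at $f=1$. For $0<f<1$, it holds exactly when $1/f$ violates (1). If $\alpha\ge A_k$, apply the lemma with any $\varphi$ such that $1/\beta<\varphi<1/\beta_k(\alpha)$. If $\alpha<A_k$, apply it with $\varphi=1$. ∎

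The construction places a small cluster of points at each node of a tree. Each point carries a *hole*, a region that its out-edges may not enter. Its out-neighbors inherit a smaller hole, and after a bounded number of hops the hole disappears. A target $k$ hops away may lie inside the original hole. We serve it by an edge that lands just outside the hole, on an unused branch of the tree. On such a branch the triangle inequalities of Section 3.1 are equalities, which is why the bound is exact.

Strong connectivity needs a further idea. Points with different holes must be able to reach each other, yet no short path may erase a hole too quickly. We store each hole as the majority symbol of a long word, so that changing one letter shrinks the hole by at most one step.

### 3.3 Proof of Theorem 3.4

**Reachability.** A call Offer$(p,w)$ traces an $\alpha$-route from $p$ to $w$. Edges are never removed, so this route persists. Each edge of $G_0$ is thereby replaced by a path, and $G$ is strongly connected. There are finitely many simple paths, so the routine terminates. At that point $G$ is $k$-locally $\alpha$-reachable, and Theorem 3.2 applies.

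**Degree.** We adapt a packing argument for sorted pruning [2, Section 1.2] to arbitrary order. Let $G^*\supseteq H$ be $(2\alpha+1)$-reachable. Let $w_1,\dots,w_t$ be the out-neighbors added to $p$, in order. For each $j$, choose an edge $(p,c_j)$ of $G^*$ with $(2\alpha+1)D(c_j,w_j)\le D(p,w_j)$. This edge is not in $H$, since otherwise $c_j$ would have pruned $w_j$.

Suppose $c_i=c_j$ for some $i<j$. Then
$$(2\alpha+1)D(w_i,w_j)\le D(p,w_i)+D(p,w_j)\le 2D(p,w_j)+D(w_i,w_j).$$
So $\alpha D(w_i,w_j)\le D(p,w_j)$, and $w_i$ would have pruned $w_j$. Hence the $c_j$ are distinct, and $p$ has at least $t$ out-edges in $G^*$ outside $H$.

**Work.** The graph $G$ has $O(nR^k)$ paths with at most $k$ edges. Each is queued once, when the last of its edges appears. An offer runs for at most $1+\log_\alpha\Delta$ iterations of $O(R)$ evaluations each, and $\alpha\ge A_k>1$. ∎

## 4 Consequences for Index Maintenance

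For simplicity, the two corollaries below use $k=2$.

### 4.1 Certifying, Merging and Tuning

**Corollary 4.1 (Certification).** Let $\alpha\ge A_2$. Given any graph of maximum out-degree $R$, one can either certify that it is $\beta_2(\alpha)$-reachable or show that it is not $\alpha$-reachable, using $O(nR^3\log\Delta)$ distance evaluations.

*Proof.* Test strong connectivity. Run greedy search on every two-hop pair, and reject as soon as no step gains a factor $\alpha$ before the target is reached. An $\alpha$-reachable graph passes these tests. A graph that passes satisfies the hypothesis of Theorem 3.2. ∎

To *merge* two refined indices on disjoint point sets, pick any vertex $a$ in one and $b$ in the other. Call Offer$(a,b)$ and Offer$(b,a)$, and resume the loop of Algorithm 2. An insertion is a merge with a single point.

**Corollary 4.2 (Merging and insertion).** Let $\alpha\ge A_2$, and suppose $P$ has a $(2\alpha+1)$-reachable graph of maximum out-degree $R$. Starting from $n$ single points, any sequence of merges costs $O(nR^3\log\Delta)$ distance evaluations in total. After each merge, every index is $\beta_2(\alpha)$-reachable on its own points and has out-degree at most $R$.

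*Proof.* After a merge, the union is strongly connected and all its paths of at most two edges have been processed. So Theorem 3.2 applies. The degree argument of Section 3.3 uses only that no added neighbor was pruned by an earlier one, so it holds for the whole sequence. Each path is processed once over the whole sequence. ∎

RP-Refine also tunes an index *upward*. Given an output built with $H=\emptyset$ and parameter $\alpha$, process all its paths again with $\alpha'>\alpha$. The result is $\beta_2(\alpha')$-reachable. A neighbor that survives pruning at $\alpha$ also survives at $\alpha'$, so the degree bound is the same as for a fresh build.

Any smaller target $\alpha_2>1$ can be approached by combining the two routines. Given $\gamma\in(0,1)$, let $\alpha_1=\max\{3,(\alpha_2+1)/\gamma\}$. By (1), refining with $\alpha=\alpha_1+2$ gives an $\alpha_1$-reachable graph. By Lemma 2.3, RP-Tuning with parameter $\alpha_2$ then leaves reachability at least $(1-\gamma)\alpha_2$.

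### 4.2 Sorted Pruning

In the usual sorted RobustPrune, a new candidate can evict old neighbors. Consider the corresponding variant of our routine. Offering $w\notin N_{out}(p)\cup\{p\}$ to $p$ runs sorted RobustPrune on $N_{out}(p)\cup\{w\}$, with ties broken by a fixed order. Each discarded point is then offered to the neighbor that pruned it. Other offers do nothing.

Start from the empty graph and offer the edges of $G_0$. Then repeatedly sweep over the pairs that are within $k$ hops when the sweep begins, offering each one, until a sweep changes no list.

**Proposition 4.3.** This variant terminates. If $\alpha\ge A_k$, its output is $\beta_k(\alpha)$-reachable.

*Proof.* The edges together with the pending offers always form a strongly connected graph, because a discarded pair $(p,y)$ is replaced by $(p,x)$ and $(x,y)$.

Order $P\setminus\{p\}$ as RobustPrune does. When $w$ is offered to $p$, all neighbors preceding $w$ survive. If $w$ is pruned, the list is unchanged. Otherwise its indicator vector increases lexicographically. So each list changes finitely often. An offer that changes nothing creates at most one new offer, shorter by a factor $\alpha$. Hence the process terminates.

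In the last sweep no list changes, so every offer traces an $\alpha$-route in the final graph. Theorem 3.2 applies. ∎

### 4.3 One Good Step Is Not Enough

Pruning a candidate $w$ without forwarding it ensures only that $w$ is $\alpha$-reachable from $p$. No local-to-global theorem holds for this weaker condition.

**Proposition 4.4.** For every $\alpha>1$ and $k\ge2$, there is a strongly connected graph in which every vertex within $k$ hops of a vertex $p$ is $\alpha$-reachable from $p$, but greedy search fails to find some data point.

*Proof.* The points are $(i,s)$ for $0\le i\le k$ and $s\in\{0,1\}$. Points with first coordinates $i\ne j$ are at distance $|\alpha^i-\alpha^j|\ge\alpha-1$. The *twins* $(i,0)$ and $(i,1)$ are at distance $(\alpha-1)/\alpha$. This is a metric. Add the edge $(i,s)\to(j,s)$ whenever $j\ge i-1$ and $j\ne i$, except that the edge $(0,s)\to(k,s)$ is redirected to $(k,1-s)$. The graph is strongly connected.

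Let $j\neq i$. If $j\ge i-1$, then $(i,s)$ has an edge to $(j,s')$ or to its twin. If $j<i-1$, the edge to $(i-1,s)$ gains a factor $\alpha$, since $\alpha(\alpha^{i-1}-\alpha^j)\le\alpha^i-\alpha^j$. So all pairs other than twins are $\alpha$-reachable.

A path between twins uses a redirected edge, and therefore also at least $k$ downward edges. Twins are thus more than $k$ hops apart. Every out-neighbor of a point is farther from its twin than the point itself is, so greedy search for the twin fails. ∎

### 4.4 Limitations

The two-hop threshold is well above the values of $\alpha$ used on high-dimensional data. At $\alpha=1.2$, the smallest $k$ with $A_k\le\alpha$ is $28$, and Theorem 3.3 shows that no smaller radius suffices in general metrics. We prove no useful running time for the sorted variant and no polylogarithmic bound on parallel rounds. We report no experiments.

The exact answer in Euclidean space remains open. For $k=2$ and $\alpha\ge A_2$, it lies between $\beta_2(\alpha)=\alpha-1-O(1/\alpha)$ and $\alpha-1$. For the upper bound, take the points $(\alpha-1)^i$ on a line, with edges $i\to j$ for all $j\ge i-1$, $j\ne i$. The path $i\to i-1\to i-2$ is an $\alpha$-route, and the reachability tends to $\alpha-1$ as the number of points grows.

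## 5 Related Work

The reachability framework is due to Indyk and Xu [11] and was sharpened by Gollapudi et al. [8]. The closest work to ours is that of Zhang et al. [17], whose triangle-inequality estimate for one pruning step reappears in Section 3.1. Near-linear constructions of search graphs in low dimension are known from global structures such as nets [14, 9, 7], and we do not improve their running times. In general metrics, near-sparsest reachable graphs can be computed in quadratic time or more [13, 4, 2, 3]. Conway et al. [3] also give conditional lower bounds for verifying reachability without a degree bound.

Local refinement is widely used in practice. Besides NN-Descent [6] and RNN-Descent [15], FANNG [10] adds an edge where a search gets stuck, as Offer does. Forwarding an edge to preserve connectivity is also standard in self-stabilizing overlay networks [16]. Baron and Darling [1] analyze a range-based variant of NN-Descent on Poisson data and show that the basic algorithm fails on generic metric rankings. Our results concern arbitrary metrics and arbitrary connected starting graphs. Theorem 3.2 plays a role similar to Delaunay's lemma [5], by which a triangulation that is locally Delaunay is globally Delaunay.

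## Appendix A. Proof of Lemma 3.5

Recall that $\epsilon=1/\alpha$, and that $\varphi\in(0,1]$ satisfies $f<\epsilon+(1+\epsilon)f^k$ on $[0,\varphi]$. We first choose the rates at which holes shrink, then define the holes, and finally build the graph. Here $\mathbb N=\{0,1,2,\dots\}$.

### A.1 Shrinking Rates

Call $g:\mathbb N\to\mathbb N$ *tame* if $g(0)=0$ and $g(a+1)-g(a)\in\{0,1\}$ for all $a$. A tame function is nondecreasing and $1$-Lipschitz, and it satisfies $g(a)\le a$.

**Claim A.1.** There are positive integers $m,L$ and tame functions $g_i$ for integers $i\le m$, with $g_i\equiv0$ for $i\le0$, such that the compositions $\Gamma_i=g_{i-k+1}\circ\cdots\circ g_{i-1}$ satisfy

$$b\le\epsilon a+(1+\epsilon)\Gamma_i(b)\qquad\text{for all }a,b\in\mathbb N\text{ with }b\le g_i(a),\tag{3}$$

$$\lceil\varphi L\rceil\le\epsilon L+(1+\epsilon)\Gamma_m(\lceil\varphi L\rceil).\tag{4}$$

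*Proof.* By compactness, there is $\eta>0$ with $f+\eta<\epsilon+(1+\epsilon)f^k$ on $[0,\varphi]$. Set
$$f_i=\min\{\varphi,\ \max(i,0)\,\eta/k\},\qquad F_i=f_{i-1}\cdots f_{i-k+1}.$$
Since $f_i\le f_{i-k+1}+\eta$ and $F_if_i\ge f_{i-k+1}^k$, we have $f_i<\epsilon+(1+\epsilon)F_if_i$. Therefore
$$\epsilon_i:=\max\big\{0,\ (1-(1+\epsilon)F_i)f_i\big\}<\epsilon.$$

For $i\ge1$, we take the tame function $g_i(a)=\lfloor f_i\max(a-s_i,0)\rfloor$, choosing $s_i\in\mathbb N$ inductively. Once the earlier functions are fixed, there is a constant $C_i\geq 0$ with $\Gamma_i(b)\ge F_ib-C_i$ for all $b$. Choose $s_i\ge2C_i/(\epsilon-\epsilon_i)$.

Inequality (3) is trivial for $b=0$. If $1\le b\le g_i(a)$, then $a>s_i$ and $b\le f_ia$, so
$$b-(1+\epsilon)\Gamma_i(b)\le(1-(1+\epsilon)F_i)b+2C_i\le\epsilon_ia+2C_i\le\epsilon a.$$

Finally, choose $m$ with $f_{m-k+1}=\varphi$, so that $F_m=\varphi^{k-1}$. Since $\varphi<\epsilon+(1+\epsilon)\varphi^k$, inequality (4) holds for all large $L$. ∎

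### A.2 States and Holes

Take a complete $(m+2)$-ary tree of depth $L$ with root $r$ and unit edges. Attach one extra leaf $u_*$ to $r$ by a single edge of length $L$. Let $\rho$ be the path metric on the nodes, and let $h(v)=\rho(r,v)$. The leaves are exactly the nodes with $h(v)=L$.

A *state* at a node $u$ is a tuple $\sigma=(u,i,T,\mu)$, with *level* $i\in\{0,\dots,m\}$, satisfying three conditions.

- **(S1)** The node set $T$ contains $u$ and is a union of at most $m-i+1$ paths starting at $r$.
- **(S2)** The function $\mu:T\to\mathbb N$ is $1$-Lipschitz, with $\mu(u)=0$ and $\mu(v)\le L-h(v)$ for all $v\in T$. If $i=0$, then $\mu\equiv0$.
- **(S3)** For all $v\in T$, we have $\mu(v)\le\epsilon\rho(u,v)+(1+\epsilon)\Gamma_i(\mu(v))$.

The set $\Sigma_u$ of states at $u$ is finite and contains a state of level $0$.

Put $\mu^1=\mu$ and $\mu^{j+1}=g_{i-j}\circ\mu^j$, so that $\mu^k=\Gamma_i\circ\mu$. The *holes* of $\sigma$ are the node sets
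$$O^j(\sigma)=\{w:\ \rho(w,v)<\mu^j(v)\text{ for some }v\in T\},\qquad j\ge1.$$
They satisfy $O^1(\sigma)\supseteq O^2(\sigma)\supseteq\cdots$, and they are empty for $j>i$. By (S2), $u\notin O^1(\sigma)$.

The next claim passes holes on to a neighbor.

**Claim A.2.** Let $\sigma$ be a state at $u$, and let $x\notin O^1(\sigma)$. There is a state $\sigma'$ at $x$ with $O^j(\sigma')\supseteq O^{j+1}(\sigma)$ for all $j\ge1$. Equality holds for $j=1$. If $x=u$, equality holds for all $j$.

*Proof.* If $\sigma$ has level $0$, take any state of level $0$ at $x$. Otherwise let $T'$ be the union of $T$ and the path from $r$ to $x$. For $y\in T'$, set
$$\mu'(y)=\max\Big\{0,\ \max_{v\in T}\big(\mu^2(v)-\rho(y,v)\big)\Big\}.$$
We check that $\sigma'=(x,i-1,T',\mu')$ is a state. Condition (S1) is clear, and $\mu'$ is $1$-Lipschitz. Also $\mu'(y)\le L-h(y)$, because $\mu^2(v)-\rho(y,v)\le L-h(v)-\rho(y,v)\le L-h(y)$.

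Since $x\notin O^1(\sigma)$, every $v\in T$ and $y\in T'$ satisfy
$$\mu^2(v)=g_{i-1}(\mu(v))\le g_{i-1}(\rho(x,v))\le g_{i-1}(\rho(x,y))+\rho(y,v).$$
Hence $\mu'(y)\le g_{i-1}(\rho(x,y))$. This gives $\mu'(x)=0$, and it gives $\mu'\equiv0$ when $i=1$. Together with (3), it also gives (S3).

The function $\mu^2$ is $1$-Lipschitz, so $\mu'=\mu^2$ on $T$. Thus $(\mu')^j=\mu^{j+1}$ on $T$ for all $j$, which proves the inclusions. If $x=u$, then $T'=T$ and they are equalities. Finally, if $\rho(w,y)<\mu'(y)$, then $\rho(w,v)<\mu^2(v)$ for some $v\in T$ by the triangle inequality. So $O^1(\sigma')\subseteq O^2(\sigma)$. ∎

The following claim supplies the first edge of each detour.

**Claim A.3.** Let $\sigma$ be a state at $u$, and let $w\notin O^k(\sigma)$. There is a node $x\notin O^1(\sigma)$ with $\rho(x,w)\le\epsilon\rho(u,w)$.

*Proof.* Define the *projection* of a node to be the last node of $T$ on the path to it from $r$. If $x$ has projection $v$, then $\rho(x,y)=\rho(x,v)+\rho(v,y)$ for all $y\in T$. Since $\mu$ is $1$-Lipschitz, $\rho(x,v)\ge\mu(v)$ then implies $x\notin O^1(\sigma)$.

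Let $v$ be the projection of $w$, and let $b=\rho(w,v)$. If $b\ge\mu(v)$, take $x=w$.

Otherwise $h(w)=h(v)+b<h(v)+\mu(v)\le L$. We can therefore descend from $w$ along $\mu(v)-b$ unit edges to a node $x$. If $w=v$, we begin with a child outside $T$, which exists by (S1). Then $x$ has projection $v$ and $\rho(x,v)=\mu(v)$, so $x\notin O^1(\sigma)$.

Since $w\notin O^k(\sigma)$, we have $b\ge\Gamma_i(\mu(v))$. By (S3),
$$\rho(x,w)=\mu(v)-b\le\epsilon\rho(u,v)+\epsilon b=\epsilon\rho(u,w).\qquad∎$$

### A.3 The Metric and the Graph

The points are the pairs $p=(u,\omega)$, where the *location* $u$ is a node and $\omega\in\Sigma_u^{2m}$ is a word of states. Points at different locations $u$ and $w$ are at distance $\rho(u,w)\ge1$. Distinct points at the same location are at distance $\alpha^{-t}\le\epsilon$, where $t\ge1$ is the first position at which their words differ. Each location carries an ultrametric of diameter less than $1$, so this defines a metric $D$.

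Let $n_\sigma(p)$ be the number of occurrences of $\sigma$ in the word of $p$. Define the holes of $p=(u,\omega)$ by
$$O^j(p)=\bigcup_{\sigma\in\Sigma_u}O^{\,j+2m-n_\sigma(p)}(\sigma),\qquad j\ge1.$$
Holes of index greater than $m$ are empty. So only a state with $n_\sigma(p)>m$ can contribute, and there is at most one such state. Applying Claim A.2 repeatedly with $x=u$ gives a state $\sigma_p\in\Sigma_u$ with $O^j(\sigma_p)=O^j(p)$ for all $j$. If no state contributes, we take $\sigma_p$ of level $0$.

For $p\ne q$, the graph contains the edge $(p,q)$ if and only if

$$\text{the location of }q\text{ is outside }O^1(p),\quad\text{and}\quad O^j(q)\supseteq O^{j+1}(p)\ \text{ for all }j\ge1.$$

We record four properties.

**(P1) Points at the same location are joined by $\alpha$-routes within that location.** The location of $p$ is outside $O^1(p)$. Changing one letter lowers each $n_\sigma$ by at most one, so it is an edge. Correcting the first letter that differs from the target reduces the distance by a factor of at least $\alpha$.

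**(P2) If $x\notin O^1(p)$ is not the location of $p$, then $p$ has an out-neighbor $q$ at $x$ with $O^1(q)=O^2(p)$.** Apply Claim A.2 to $\sigma_p$ and $x$, and take $q=(x,(\sigma',\dots,\sigma'))$.

**(P3) Every location has a point with edges to all other points.** Take a word that repeats a state of level $0$. All its holes are empty.

**(P4) If a path of $t$ edges leads from $p$ to $q$, where $1\le t\le k$, then the location of $q$ is outside $O^k(p)$.** Let the path be $p=p_0,\dots,p_t=q$. The location of $q$ is outside $O^1(p_{t-1})$, and the edge rule gives $O^1(p_{t-1})\supseteq O^t(p)\supseteq O^k(p)$.

### A.4 Verification

**Strong connectivity.** This follows from (P1) and (P3).

**Local reachability.** Let $q\neq p$ be within $k$ hops of $p$. Let $u$ and $w$ be the locations of $p$ and $q$. If $u=w$, then (P1) gives an $\alpha$-route.

Otherwise, (P4) and Claim A.3 applied to $\sigma_p$ give a node $x\notin O^1(p)$ with $\rho(x,w)\le\epsilon\rho(u,w)$. In particular $x\ne u$. By (P2), $p$ has an out-neighbor $q_1$ at $x$ with $O^1(q_1)=O^2(p)$. There are two cases.

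- If $x=w$, then $D(q_1,q)\le\epsilon\le\epsilon D(p,q)$. By (P1), the edge $(p,q_1)$ extends to an $\alpha$-route.
- If $x\ne w$, move from $q_1$ within location $x$ to the point given by (P3), and then take its edge to $q$. All intermediate points are at distance $\rho(x,w)\le\epsilon D(p,q)$ from $q$, so this is an $\alpha$-detour.

When $k=2$, the second case also admits an $\alpha$-route. Indeed, $w\notin O^2(p)=O^1(q_1)$, so by (P2) the point $q_1$ has an out-neighbor $q_2$ at $w$. Then $D(q_2,q)\le\epsilon\le\epsilon D(q_1,q)$, and (P1) completes the route.

**The hard pair.** Let $\sigma_*=(u_*,m,\{r,u_*\},\mu)$, where $\mu(r)=\lceil\varphi L\rceil$ and $\mu(u_*)=0$. Condition (S1) is clear, (S2) holds because $\lceil\varphi L\rceil\le L=\rho(r,u_*)$, and (S3) is inequality (4).

Let $p=(u_*,(\sigma_*,\dots,\sigma_*))$, and let $z$ be any point at $r$. Then $D(p,z)=L$, and $O^1(p)$ consists of all nodes $w$ with $h(w)<\lceil\varphi L\rceil$. Every out-neighbor of $p$ is located outside this set, and is therefore at distance at least $\varphi L$ from $z$. This proves Lemma 3.5. ∎
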